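# CONTINUOUS MEAN VALUE ESTIMATES FOR CORRESPONDENCES BETWEEN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the inverse of a nonexpansive mapping from an open subset of $\mathbb R^n$ into a Euclidean space. We ask how far the limiting normal sprout must be convexified for Penot's coderivative bound to give a mean value estimate realized by a continuous mapping. Convex combinations of $k$ normals suffice for all such $F$ if and only if $k>n/2$, and the loss in the rate is then arbitrarily small. This follows from a theorem on Lipschitzian inequalities in which the $n+1$ terms of Clarke's condition are shared between subgradients and supergradients.

## 1. Introduction

The mean value theorem of Penot [12, Theorem 3.1] turns a bound $c$ on a coderivative sprout of a correspondence $F$ into the local estimate
$$d(y,F(x'))\le c\|x-x'\|,\qquad y\in F(x).$$
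The conclusion is the same for all the sprouts he admits. He also notes that sprouts can be convexified, which makes the hypothesis stronger. One may hope that the conclusion then improves, so that a point of $F(x')$ close to $y$ can be chosen continuously in $(x',y)$. Since a convex hull is built up one term at a time, we ask: *how many terms does continuity require?*

The two ends of this scale are familiar. With one term one has the criterion of Mordukhovich [10], which does not give continuous selections in general. Dontchev [7] obtained such selections when the values are locally convex. At the other end, for the inverse of a Lipschitzian mapping $h:\mathbb R^n\to\mathbb R^m$, one meets the condition that all matrices in Clarke's generalized Jacobian [5] have rank $m$. By Carathéodory's theorem this corresponds to $n+1$ terms. Under this condition Arutyunov, Izmailov and Zhukovskiy [4] proved that $h$ has a continuous local right inverse, and gave semilocal and global versions. Theirs is the closest result we know.

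We show that for inverses of nonexpansive mappings the answer is $\lfloor n/2\rfloor+1$ (Corollary 3.2 and Proposition 4.1). For $n\ge3$ the resulting hypothesis is strictly weaker than Clarke's. The general statement, Theorem 3.1, concerns correspondences defined by a Lipschitzian inequality. It tests combinations of $j$ subgradients and, separately, combinations of $k$ supergradients. It holds exactly when $j+k>n$.

The proof smooths the same function in two ways. One smoothing has only critical points of index at least $j$, and the other has only critical points of index at most $n-k$. Several ideas here are borrowed. The link between the index and the number of active gradients is known for piecewise smooth functions [1] and for distances to finite sets [3]. The smoothing is the Hopf–Cole formula [9]. Bounding the dimension of cells by an estimate on Hessians is the method of Andreotti and Frankel [2]. Thresholds near half the dimension also occur for approximate fibrations between manifolds [6].

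Section 2 introduces the sprouts. Section 3 contains the main results, and Section 4 the examples and some open problems.

## 2. Partially convexified normal sprouts

Throughout, $X$ and $Y=\mathbb R^n$ are Euclidean spaces identified with their duals, and $B(y,r)$ is a closed ball. The product $X\times Y$ carries the sum norm, so its dual unit ball is $B_X\times B_Y$. A correspondence is identified with its graph.

We write $\operatorname{co}_kA$ for the set of convex combinations of at most $k$ points of $A$, with $\operatorname{co}_0A=\emptyset$. For a locally Lipschitzian function $f$, the limiting subdifferential $\partial f(y)$ is the set of limits of Fréchet subgradients at points tending to $y$. We put $\partial^+f(y):=-\partial(-f)(y)$. The limiting normal cone is denoted by $N$. See [13] for these notions.

**Definition 2.1.** For $k\ge1$, the *normal sprout of order $k$* to $F\subset X\times Y$ at $z$ is
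$$\widehat N_k(F,z):=\operatorname{co}_k\big(N(F,z)\cap(B_X\times B_Y)\big).$$
The associated coderivative sprout is $\widehat D_k^*F(z)(y^*):=\{x^*:(x^*,-y^*)\in\widehat N_k(F,z)\}$.

Thus $\widehat N_1$ is the stabilized Fréchet sprout of [12], and $\widehat N_k$ increases to its convexification. For $s\in(0,1)$, the quantity which is bounded in Penot's theorem is
$$\|\widehat D^*_kF(z)\|_s=\sup\{s/\|y^*\|:(x^*,y^*)\in\widehat N_k(F,z),\ \|x^*\|\ge s\}.$$

For a locally Lipschitzian mapping $h$ from an open subset of $Y$ into a Euclidean space, set
$$\sigma_k(h,y):=\inf\{\|\xi\|:\ \xi\in\operatorname{co}_k\partial\langle e,h\rangle(y),\ \|e\|=1\}.$$
The set $\operatorname{co}_{n+1}\partial\langle e,h\rangle(y)$ is the Clarke subdifferential. Hence $\sigma_{n+1}(h,y)>0$ is Clarke's rank condition.

**Lemma 2.1.** *Let $\Omega\subset Y$ be open, let $h:\Omega\to X$ be nonexpansive, and let $F=h^{-1}$, $y_0\in\Omega$, $z_0=(h(y_0),y_0)$, $c>0$.*

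(a) *If $\|\widehat D_k^*F(z_0)\|_s\le c$ for some $s\in(0,1)$, then $\sigma_k(h,y_0)\ge1/c$.*

(b) *If $\sigma_k(h,y_0)>1/c$, there is $s\in(0,1)$ such that $\|\widehat D_k^*F(z)\|_s\le c$ for all $z\in F$ near $z_0$.*

*Proof.* By the scalarization formula [13, 9.24], $(-e,\xi)\in N(F,z_0)$ if and only if $\xi\in\partial\langle e,h\rangle(y_0)$. In that case $\|\xi\|\le\|e\|$. So if $\|e\|=1$ and $\xi\in\operatorname{co}_k\partial\langle e,h\rangle(y_0)$, then $(-se,s\xi)\in\widehat N_k(F,z_0)$. This gives (a).

If (b) fails, there are $s_i\to1$, $z_i\to z_0$ and $(x_i^*,y_i^*)\in\widehat N_k(F,z_i)$ with $\|x_i^*\|\ge s_i$ and $\|y_i^*\|<1/c$. Take limits of the $k$ terms and their weights along a subsequence. We obtain $(x^*,y^*)\in\widehat N_k(F,z_0)$ with $\|x^*\|=1$ and $\|y^*\|\le1/c$. Since $x^*$ is an extreme point of $B_X$, each term with positive weight has first component $x^*$. Thus $y^*\in\operatorname{co}_k\partial\langle-x^*,h\rangle(y_0)$, a contradiction. □

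**Example.** Let $h(y)=\max(y/2,y)$ on $\mathbb R$. Then $\sigma_k(h,0)=1/2$ for every $k$, so (b) applies. However, $(1,0)=(2,-1)+(-1,1)$ is a sum of two limiting normals to $F$ at the origin. Had we convexified the normal cone, the coderivative would have infinite norm already for $k=2$. This is why the question is posed for sprouts, with the threshold $s$.

## 3. Continuous mean value theorems for multimappings

Let $W\subset X\times Y$ be open and let $\varphi:W\to\mathbb R$ be locally Lipschitzian. Write $\varphi_x=\varphi(x,\cdot)$ and $\varphi_+=\max(\varphi,0)$, and put
$$F(x):=\{y:(x,y)\in W,\ \varphi(x,y)\le0\}.$$
Every correspondence with nonempty closed graph has this form, with $\varphi=d_F$.

**Theorem 3.1.** *Let $j\ge1$ and $k\ge0$ be integers with $j+k>n$, and let $c>0$. Suppose that, whenever $(x,y)\in W$ and $\varphi(x,y)>0$,*
$$\|\xi\|\ge1/c\qquad\text{for all }\xi\in\operatorname{co}_j\partial\varphi_x(y)\cup\operatorname{co}_k\partial^+\varphi_x(y).\tag{3.1}$$
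*Let $c'>c$ and let $D$ be the open set of those $(x,y)\in W$ for which $\{x\}\times B(y,c'\varphi_+(x,y))\subset W$. Then there is a continuous mapping $R:D\to Y$ such that*
$$R(x,y)\in F(x),\qquad\|R(x,y)-y\|\le c'\varphi_+(x,y).$$

Note that $D$ contains $F$. If $\varphi$ is nonexpansive in $x$, then for $y\in F(x)$ and $(x',y)\in D$ we get the mean value estimate $\|R(x',y)-y\|\le c'\|x-x'\|$. For $j=n+1$ and $k=0$, (3.1) is the usual condition on the Clarke subdifferential.

Since $\sigma_k$ involves both $e$ and $-e$, it controls both halves of (3.1).

**Corollary 3.1.** *Let $H:W\to\mathbb R^m$ be locally Lipschitzian and let $C\subset\mathbb R^m$ be nonempty, closed and convex. Suppose that $k>n/2$ and $\sigma_k(H(x,\cdot),y)\ge1/c$ for all $(x,y)\in W$. Then the conclusion of Theorem 3.1 holds for $\varphi=d_C\circ H$, that is, for $F(x)=\{y:H(x,y)\in C\}$.*

*Proof.* Outside $C$ the function $d_C$ is of class $C^1$, with a gradient of norm one. Let $\varphi(x,y)>0$ and $e=\nabla d_C(H(x,y))$. The function $\varphi_x-\langle e,H(x,\cdot)\rangle$ has strict derivative zero at $y$. Therefore $\partial(\pm\varphi_x)(y)=\partial\langle\pm e,H(x,\cdot)\rangle(y)$, and (3.1) holds with $j=k$. □

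Take $H(x,y)=h(y)-x$ and $C=\{0\}$, and use Lemma 2.1(a). This gives the positive half of the answer to our question.

**Corollary 3.2.** *Let $\Omega\subset\mathbb R^n$ be open, let $h:\Omega\to X$ be nonexpansive and let $F=h^{-1}$. Suppose that $k>n/2$, $s\in(0,1)$ and*
$$\|\widehat D^*_kF(z)\|_s\le c\qquad\text{for all }z\in F.$$
*Then for each $c'>c$ there is a continuous mapping $R$, defined on $\{(x',y):B(y,c'\|x'-h(y)\|)\subset\Omega\}$, such that*
$$R(x',y)\in F(x'),\qquad\|R(x',y)-y\|\le c'\|x-x'\|\quad\text{when }y\in F(x).$$

There is also a global statement.

**Corollary 3.3.** *Let $h:\mathbb R^n\to X$ be locally Lipschitzian, with $\inf_y\sigma_k(h,y)>0$ for some $k>n/2$. Then $h$ has a continuous right inverse on $X$, each fibre of $h$ is a retract of $\mathbb R^n$, and $h$ has the homotopy lifting property for all topological spaces.*

*Proof.* Corollary 3.1 gives $R$ on all of $X\times Y$. Then $R(\cdot,0)$ is a right inverse and $R(x,\cdot)$ is a retraction onto $h^{-1}(x)$. A homotopy $(x_t)$ with $x_0=h\circ u$ is lifted by $R(x_t,u)$. □

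The proof of the theorem uses two known results.

**(M)** (Palais [11].) Let $g$ be a smooth function with nondegenerate critical points on a complete finite dimensional Riemannian manifold. Suppose that every sequence on which $g$ is bounded and $\|dg\|\to0$ has a convergent subsequence. If $0$ and $1$ are regular values, then $\{g\le1\}$ is homotopy equivalent, relative to $\{g\le0\}$, to a space obtained from $\{g\le0\}$ by attaching finitely many cells. Their dimensions are the indices of the critical points with values in $(0,1)$.

**(S)** (Uspenskij [14].) A correspondence from a paracompact $C$-space into a topological space has a continuous selection if its graph is open and its values are nonempty and contractible. Open subsets of Euclidean spaces are paracompact $C$-spaces.

Our first lemma converts a condition on convex combinations into a condition on Hessians.

**Lemma 3.1.** *Let $f:Y\to\mathbb R$ be Lipschitzian, let $K\subset Y$ be compact, and let $j\ge0$, $\tau>0$. Suppose that $\|\xi\|>\tau$ for all $y\in K$ and $\xi\in\operatorname{co}_j\partial f(y)$. Then for all $\eta,M>0$ there is a $C^\infty$ function $\psi$ with $|\psi-f|<\eta$ on $Y$ and with the following property. If $y\in K$ and $\|\nabla\psi(y)\|\le\tau$, then $\nabla^2\psi(y)$ has at least $j$ eigenvalues less than $-M$, counted with multiplicity.*

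For $j>n$ this means that no such $y$ exists.

*Proof.* Let $\ell$ be a Lipschitz rate of $f$. For $\lambda>0$ put
$$q(y,\xi):=f(y-\lambda\xi)+\lambda\|\xi\|^2/2,$$
and let $\Pi(y)$ be the nonempty compact set of minimizers of $q(y,\cdot)$. Each $\xi\in\Pi(y)$ is a Fréchet subgradient of $f$ at $y-\lambda\xi$, so $\|\xi\|\le\ell$. For small $\lambda$ we have
$$\|\xi\|>\tau\qquad\text{for all }y\in K,\ \xi\in\operatorname{co}_j\Pi(y).\tag{3.2}$$
Otherwise, letting $\lambda\to0$ and taking limits of the points, the terms and the weights, we would contradict the assumption. Fix such a $\lambda$ with $\lambda\ell^2/2<\eta$.

For $\mu>0$ define
$$\psi_\mu(y):=-\mu\log\int_Ye^{-q(y,\xi)/\mu}\,d\xi,$$
and let $\nu_{y,\mu}$ be the probability measure with density proportional to $e^{-q(y,\cdot)/\mu}$. The substitution $a=y-\lambda\xi$ turns the integral into the convolution of $e^{-f/\mu}$ with a Gaussian. Hence $\psi_\mu$ is smooth, and differentiation gives
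$$\nabla\psi_\mu(y)=\int\xi\,d\nu_{y,\mu}(\xi),\qquad\nabla^2\psi_\mu(y)=\lambda^{-1}I-\mu^{-1}\operatorname{Cov}(\nu_{y,\mu}),\tag{3.3}$$
where Cov is the covariance matrix. Moreover, $\psi_\mu-f$ lies between the two constants
$$-\mu\log\int_Y\exp\big(-\lambda(\|\xi\|^2/2\pm\ell\|\xi\|)/\mu\big)\,d\xi.$$
These tend to $0$ and $-\lambda\ell^2/2$ as $\mu\to0$. So $|\psi_\mu-f|<\eta$ for small $\mu$, which settles the case $j=0$.

Let $j\ge1$, and suppose that the eigenvalue property fails for $\psi_{\mu_i}$ at $y_i\in K$, where $\mu_i\to0$. We may assume $y_i\to y\in K$. Write $\nu_i=\nu_{y_i,\mu_i}$ and $q_0=\min q(y,\cdot)$.

The functions $q(y_i,\cdot)$ converge uniformly to $q(y,\cdot)$, which has quadratic growth. Thus, given a neighborhood $V$ of $\Pi(y)$, there is $\kappa>0$ such that, for large $i$,
$$q(y_i,\xi)\ge q_0+\kappa(2+\|\xi\|^2)\quad\text{outside }V,$$
while $q(y_i,\xi)\le q_0+\kappa$ on a fixed ball. Outside $V$ the density of $\nu_i$ is therefore at most a constant times $\exp(-\kappa(1+\|\xi\|^2)/\mu_i)$. It follows that a subsequence of $(\nu_i)$ converges weakly, together with its first and second moments, to a probability measure $\nu$ carried by $\Pi(y)$.

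By (3.3), the mean of $\nu$ has norm at most $\tau$. Also, at most $j-1$ eigenvalues of $\operatorname{Cov}(\nu_i)$ exceed $\mu_i(M+\lambda^{-1})$, so $\operatorname{Cov}(\nu)$ has rank at most $j-1$. Hence $\nu$ is carried by $\Pi(y)\cap L$ for an affine subspace $L$ of dimension at most $j-1$. By Carathéodory's theorem in $L$, its mean belongs to $\operatorname{co}_j\Pi(y)$. This contradicts (3.2). □

The next lemma is where $j+k>n$ is used.

**Lemma 3.2.** *Let $U\subset Y$ be an open ball and let $\beta\in C^\infty(Y)$ be positive on $U$ and zero elsewhere, with $\|\nabla\beta\|<1/c$. Let $f:Y\to\mathbb R$ be Lipschitzian, and let $j\ge1$, $k\ge0$, $j+k>n$. Suppose that all elements of $\operatorname{co}_j\partial f(y)\cup\operatorname{co}_k\partial^+f(y)$ have norm at least $1/c$ whenever $y\in\operatorname{cl}U$ and $f(y)>0$. Then for each $\varepsilon>0$ the inclusion of*
$$A:=\{y\in U:f(y)<\varepsilon\}\quad\text{into}\quad E:=\{y\in U:f(y)<\varepsilon+\beta(y)\}$$
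*is a weak homotopy equivalence.*

*Proof.* Let $u:(B^d,S^{d-1})\to(E,A)$ be continuous, where $d\ge0$. It suffices to deform $u$ within $E$, relative to $S^{d-1}$, to a mapping into $A$.

By compactness there is $\eta>0$ such that $\varepsilon_0:=\varepsilon-10\eta$ is positive and
$$f\circ u\le\varepsilon_0+\beta\circ u\ \text{ on }B^d,\qquad f\circ u\le\varepsilon_0\ \text{ on }S^{d-1}.$$
Let $K:=\{y\in\operatorname{cl}U:f(y)\ge\varepsilon_0\}$. Choose $\tau$ and $M$ with $\max\|\nabla\beta\|<\tau<1/c$ and $M>\max\|\nabla^2\beta\|$.

Lemma 3.1, applied to $-f$ and to $f$, gives smooth functions $\psi_1,\psi_2$ with $|\psi_i-f|<\eta$ such that, for $y\in K$:

- if $\|\nabla\psi_1(y)\|\le\tau$, then $\nabla^2\psi_1(y)$ has at least $k$ eigenvalues greater than $M$;
- if $\|\nabla\psi_2(y)\|\le\tau$, then $\nabla^2\psi_2(y)$ has at least $j$ eigenvalues less than $-M$.

By Sard's theorem we can choose a regular value $\varepsilon_i$ of $\psi_i$ with
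$$\varepsilon_1\in(\varepsilon-8\eta,\varepsilon-7\eta),\qquad\varepsilon_2\in(\varepsilon-3\eta,\varepsilon-2\eta).$$
On $U$ define
$$g_i:=(\psi_i-\varepsilon_i)/\beta+a_i,$$
where $a_i$ is an affine function. By Sard's theorem again, there are arbitrarily small $a_i$ for which $g_i$ has nondegenerate critical points and has $0$ and $1$ as regular values. We take $a_i$ so small that, for all $t\in[0,1]$,
$$|a_i\beta|<\eta,\qquad\|\nabla((t-a_i)\beta)\|\le\tau,\qquad\|\nabla^2((t-a_i)\beta)\|\le M.\tag{3.4}$$

*The sublevel sets are nested.* Put $G_i^t:=\{y\in U:g_i(y)\le t\}$. Within $U$ we have
$$\{f\le\varepsilon_i-2\eta+t\beta\}\subset G_i^t\subset\{f<\varepsilon_i+2\eta+t\beta\}.$$
Consequently $u$ maps $(B^d,S^{d-1})$ into $(G_1^1,G_1^0)$, and
$$(G_1^1,G_1^0)\subset(G_2^1,G_2^0)\subset(E,A).\tag{3.5}$$

*The indices are separated.* Let $y$ be a critical point of $g_i$ with $t:=g_i(y)\in[0,1]$. Then $f(y)>\varepsilon_i-2\eta>\varepsilon_0$, so $y\in K$. Differentiating the identity $\psi_i-\varepsilon_i=(g_i-t)\beta+(t-a_i)\beta$ at $y$, we get
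$$\nabla\psi_i=\nabla((t-a_i)\beta),\qquad\beta\,\nabla^2g_i=\nabla^2\psi_i-\nabla^2((t-a_i)\beta).$$
By (3.4) and the choice of $\psi_i$, the index of $y$ is at most $n-k\le j-1$ when $i=1$. It is at least $j$ when $i=2$.

*Morse theory applies.* Give $U$ the metric $\beta^{-2}\|dy\|^2$. It is complete, because $\beta(y)\le\tau\,d(y,Y\setminus U)$. In this metric the norm of $dg_i$ is the Euclidean norm of
$$\beta\nabla g_i=\nabla\psi_i-(g_i-a_i)\nabla\beta+\beta\nabla a_i.$$
Consider a sequence on which $g_i$ is bounded and this vector tends to zero. Both $\beta$ and $\nabla\beta$ vanish on the boundary of $U$. A cluster point $y$ on that boundary would thus satisfy $\psi_i(y)=\varepsilon_i$ and $\nabla\psi_i(y)=0$, which is impossible since $\varepsilon_i$ is a regular value. So the sequence has a cluster point in $U$.

By (M), the pair $(G_1^1,G_1^0)$ is built from cells of dimension at most $j-1$. The pair $(G_2^1,G_2^0)$ is built from cells of dimension at least $j$, and hence is $(j-1)$-connected. The cells of the first pair can therefore be pushed successively into $G_2^0$ (the compression lemma, [8, Lemma 4.6]). In other words, the inclusion $G_1^1\to G_2^1$ is homotopic, relative to $G_1^0$, to a mapping into $G_2^0$. Composing this homotopy with $u$ and using (3.5) completes the proof. □

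PROOF OF THE THEOREM. Since $c'>c$, we can fix $b\in C^\infty(Y)$, positive on the open unit ball and zero elsewhere, with $\|\nabla b\|<1/c$ and $b(0)>1/c'$. Let $D_+:=\{z\in D:\varphi(z)>0\}$. For $z=(x,y)\in D_+$ put
$$\varepsilon_z:=\varphi(z)/2,\qquad r_z:=c'\varepsilon_z,\qquad U_z:=\operatorname{int}B(y,r_z),\qquad\beta_z(v):=r_z\,b\big((v-y)/r_z\big),$$
$$A(z):=\{v\in U_z:\varphi(x,v)<\varepsilon_z\},\qquad E(z):=\{v\in U_z:\varphi(x,v)<\varepsilon_z+\beta_z(v)\}.$$
Since $\beta_z(y)>\varepsilon_z$, we have $y\in E(z)$. On a neighborhood of $\operatorname{cl}U_z$, the function $\varphi_x$ agrees with a Lipschitzian function defined on all of $Y$. By Lemma 3.2, the inclusion $A(z)\to E(z)$ is a weak homotopy equivalence.

Let $\mathcal C$ be the Banach space of continuous paths $\gamma:[0,1]\to Y$ with $\gamma(0)=0$, and set
$$P(z):=\{\gamma\in\mathcal C:\ y+\gamma([0,1])\subset E(z),\ y+\gamma(1)\in A(z)\}.$$
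The correspondences $A$ and $E$ have open graphs and $[0,1]$ is compact, so $P$ has open graph in $D_+\times\mathcal C$. The set $P(z)$ is the homotopy fibre over $y$ of the inclusion $A(z)\to E(z)$. It is therefore nonempty and weakly contractible. Being open in a Banach space, it has the homotopy type of a CW complex, and so it is contractible.

By (S), $P$ has a continuous selection $z\mapsto\gamma_z$. Define $Q(z):=y+\gamma_z(1)$ on $D_+$ and $Q(z):=y$ on $D\setminus D_+$. For all $z=(x,y)\in D$,
$$\|Q(z)-y\|\le c'\varphi_+(z)/2,\qquad\varphi_+(x,Q(z))\le\varphi_+(z)/2.\tag{3.6}$$
The first inequality shows that $Q$ is continuous on $D$. Together they give
$$B\big(Q(z),c'\varphi_+(x,Q(z))\big)\subset B(y,c'\varphi_+(z)),$$
so that $(x,Q(z))\in D$.

We may thus define $R_0(z):=y$ and $R_{i+1}(z):=Q(x,R_i(z))$. By (3.6),
$$\varphi_+(x,R_i(z))\le2^{-i}\varphi_+(z),\qquad\|R_{i+1}(z)-R_i(z)\|\le2^{-i-1}c'\varphi_+(z).$$
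Hence $(R_i)$ converges locally uniformly to a continuous mapping $R$ with $\|R(z)-y\|\le c'\varphi_+(z)$. In particular $(x,R(z))\in W$, and $\varphi(x,R(z))\le0$ by continuity. □

## 4. Related results and open problems

**A.** The numbers of terms in Theorem 3.1 and Corollary 3.2 cannot be lowered, even if the estimate is given up. Call $R$ a *local retraction* onto $F$ at the origin if it is continuous near $(0,0)$, satisfies $R(x,y)\in F(x)$, and satisfies $R(x,y)=y$ whenever $y\in F(x)$. When $(0,0)\in F$, the mappings of Section 3 have these properties.

**Proposition 4.1.** *Let $X=\mathbb R$.*

(a) *If $j\ge1$, $k\ge0$ and $j+k\le n$, there is a piecewise linear $\varphi$ with $\varphi(0,0)=0$ which satisfies (3.1) on $X\times Y$, and for which $F$ has no local retraction at the origin.*

(b) *If $1\le k\le n/2$, there is a nonexpansive piecewise linear $h:Y\to X$ with $h(0)=0$ such that $F=h^{-1}$ has no local retraction at the origin, although $\|\widehat D_k^*F(z)\|_s$ is bounded for $z\in F$ near the origin, for some $s\in(0,1)$.*

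*Proof.* For $l\ge1$, let $a_0,\dots,a_l$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^l$. Put $p_l:=\max_i\langle a_i,\cdot\rangle\ge0$, and let $p_0=0$. Every Fréchet subgradient of $-p_l$ is one of the vectors $-a_i$, and hence so is every limiting subgradient. A convex combination of $l$ of these vectors omits some $-a_i$, and its scalar product with that $a_i$ is $1/l$. Its norm is therefore at least $1/l$.

For (a), write $y=(u,v,w)\in\mathbb R^j\times\mathbb R^k\times\mathbb R^{n-j-k}$ and take
$$\varphi(x,y):=x-p_j(u)+p_k(v).$$
The $u$-components of subgradients and the $v$-components of supergradients show that (3.1) holds with $c=n$.

For (b), use the same decomposition with $j=k$ and take
$$h(y):=\big(p_k(u)-p_k(v)\big)/2.$$
Then $\sigma_k(h,0)\ge1/(2k)$, and Lemma 2.1(b) gives the bound.

Put $y(u):=(u,0,0)$ in case (a) and $y(u):=(u,u,0)$ in case (b). In both cases $y(u)\in F(0)$, while for $\delta>0$ every point of $F(\delta)$ has a nonzero first component. Suppose that a local retraction $R$ exists. Fix a small $\rho>0$, and let $\theta(u)$ be the first component of $R(\delta,y(u))$ for $\|u\|\le\rho$. By uniform continuity, $\|\theta(u)-u\|\le\rho$ when $\delta>0$ is small. Brouwer's theorem gives a fixed point of $u\mapsto u-\theta(u)$. At that point $\theta(u)=0$, a contradiction. □

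**B.** For $n\ge3$ the condition $\sigma_k>0$, with $n/2<k\le n-1$, is strictly weaker than the rank condition used in [4]. This is so even for positively homogeneous semialgebraic functions.

Let $a_0$ be a unit vector, and let $a_1,\dots,a_n$ be the vertices of a simplex in $a_0^\perp$ with barycenter $0$. Put $\Gamma:=\bigcup_{i=1}^n[a_0,a_i]$. A vanishing convex combination of points of $\Gamma$ can only involve $a_1,\dots,a_n$, and must involve all of them. So the compact set $\operatorname{co}_{n-1}\Gamma$ misses $0$.

Choose distinct unit vectors $w_i\perp a_i-a_0$ and put $\omega_i(y):=\langle w_i,y\rangle-t\|y\|$. Take $t<1$ so close to $1$ that the cones $\{\omega_i\ge0\}$ meet pairwise only at $0$ and, together with their opposites, do not cover $Y$. Define
$$h(y):=\langle a_0,y\rangle+\sum_{i=1}^n\max\Big(0,\min\big(\langle a_i-a_0,y\rangle,\ \varepsilon\omega_i(y)\big)\Big).$$
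Near a point $y\ne0$ at most one summand is nonzero, so the Clarke subdifferential of $h$ at $y$ lies in $\Gamma+2\varepsilon B_Y$. At the origin the only possible Fréchet subgradient or supergradient is $a_0$, because $h=\langle a_0,\cdot\rangle$ on a nonempty open symmetric cone. Thus $\partial h\cup\partial^+h\subset\Gamma+2\varepsilon B_Y$ everywhere.

For small $\varepsilon>0$ we get $\inf_y\sigma_{n-1}(h,y)>0$, and Corollary 3.3 applies. On the other hand, $\nabla h=a_i$ on the nonempty open cone $\{0<\langle a_i-a_0,\cdot\rangle<\varepsilon\omega_i\}$. Hence the Clarke subdifferential of $h$ at the origin contains $0$.

**C.** The threshold $k>n/2$ is exact when the dimension $m$ of the range of $h$ is unrestricted, and already when $m=1$. We have not determined it for each pair $(n,m)$. Nor do we know how many terms are needed if one only asks for a continuous local right inverse, since Proposition 4.1 concerns retractions.

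**D.** The threshold and the rate in Theorem 3.1 do not depend on the dimension of $X$. The proof uses the finiteness of this dimension only through (S). Does the theorem remain true when $Y=\mathbb R^n$ and $X$ is an arbitrary Banach space?
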